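\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ora}{\overrightarrow}
\DeclareMathOperator{\capm}{cap}

\begin{document}
\title{The Limit of Proximity Graphs on Random Data,\\ and How Conflicting Nodes Break It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How fast can nearest neighbor search on a proximity graph be, if we may redesign both the rule that selects edges and the algorithm that traverses them? We answer this question for uniform data on the sphere in $\mathbb{R}^d$ and for all \emph{stable} graphs. This class contains the Monotonic Relative Neighborhood Graph (MRNG), the $k$NN graph, and every graph built by testing candidates, in any order and by any criterion, against the neighbors already chosen. For $n=\lambda^d$ points, the optimal cost of exact search is $(1+\frac{s^2}{2+2s}+o(1))^d$, where $s=\sqrt{1-\lambda^{-2}}$. The base tends to $5/4$ as $\lambda$ grows. For the standard random instance of $c$-approximate search, the optimal cost is $n^{1/c^2+o(1)}$, which is polynomially worse than hashing. We then show that the conflicting nodes of MRNG, proposed by Zhu and Zhang, overcome the limit for exact search. For every $\lambda>1$, a search on MRNG that reads conflicting nodes is exponentially faster in $d$ than every search on every stable graph. For large $\lambda$ it takes time less than $1.2^d$.
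\end{abstract}

\section{Introduction}

In nearest neighbor search, we preprocess a dataset $S$ of $n$ points in $\mathbb{R}^d$ so that the point of $S$ closest to a query $q$ can be found quickly. In $c$-approximate nearest neighbor (ANN) search, any point within $c$ times the smallest distance is acceptable. Many of the best-performing indexes for these problems are proximity graphs~\cite{hnsw,nsg,diskann}. Each data point stores a list of out-neighbors, and a search moves toward $q$ by reading these lists.

Much of the research on such indexes proposes a new rule for selecting neighbors or a new order for visiting nodes. It is natural to ask how much can be gained in these two ways. Zhu and Zhang~\cite{zz}, in their study of the Monotonic Relative Neighborhood Graph (MRNG), suggested a third way. Whenever MRNG rejects a candidate, some accepted edge is responsible. They called the candidate a \emph{conflicting node} of that edge, and proved that conflicting nodes lead out of local minima. They left open whether this can make a search faster.

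We address both questions for uniformly random points on the sphere, the standard model for average-case analysis. Our results are the following.
\begin{itemize}
\item We define \emph{stable} graph constructions, and prove that every construction that tests candidates against previously chosen neighbors is stable (Lemma~\ref{lem:stable}).

\item We determine the optimal search exponent over all stable graphs and all search algorithms (Theorems~\ref{thm:lower} and~\ref{thm:tight}). Exact search among $\lambda^d$ points costs $\Lambda^{d+o(d)}$ for an explicit $\Lambda$, which tends to $5/4$ as $\lambda\to\infty$. The lower bound places no restriction on degrees, space or computation.

\item The same theorems give the optimal cost $n^{1/c^2+o(1)}$ for ANN search on the planted random instance, where hashing achieves $n^{1/(2c^2-1)+o(1)}$~\cite{alrw}. Laarhoven~\cite{laarhoven} asked for lower bounds for graph-based search, and conjectured that graphs are inherently slower than hashing on this instance. We confirm this for stable graphs.

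\item We prove that MRNG with conflicting nodes beats the limit $\Lambda^d$ for every $\lambda>1$ (Theorem~\ref{thm:conflict}). Thus the candidates that MRNG rejects give a speedup that no stable choice of edges can give.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:stable} defines graph search and stability. Section~\ref{sec:limit} presents the limit of graph search, and Section~\ref{sec:conflict} presents the search with conflicting nodes. The longer proofs are in the appendix.

\textbf{Notations.} Let $\Sph$ be the unit sphere in $\mathbb{R}^d$, with uniform probability measure $\mu$. The dataset $S=(x_1,\dots,x_n)$ consists of independent samples from $\mu$, and asymptotic notation refers to $d\to\infty$. Let $\capm(\sigma)=\mu\{x:\ip{x}{q}\ge\sigma\}$ for $q\in\Sph$. We put
\[
\lambda=n^{1/d},\qquad \rho=\lambda^{-2},\qquad s=\sqrt{1-\rho},\qquad \Lambda=1+\frac{s^2}{2(1+s)}.
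\]
Thus $n\rho^{d/2}=1$, and $s$ is the typical inner product of a query with its nearest neighbor. When $\lambda$ is fixed, we take $n=\lfloor\lambda^d\rfloor$ and ignore rounding. We write $N_{out}(v)$ for the out-neighbors of $v$, and $lune(v,w)$ for the set of points at distance less than $|v-w|$ from both $v$ and $w$. The dataset $S^{i\to y}$ is $S$ with $x_i$ replaced by $y$.

\section{Related Work}\label{sec:related}

The edge selection rule of MRNG goes back to Arya and Mount~\cite{am}. Fu et al.~\cite{nsg} introduced the name and based NSG on it, and variants of the rule are used in HNSW~\cite{hnsw} and DiskANN~\cite{diskann}. Conflicting nodes are due to Zhu and Zhang~\cite{zz}. Navarro's spatial approximation tree~\cite{navarro} also assigns non-neighbors to neighbors, in order to build a recursive partition. Lower bounds for graph search on worst-case datasets appear in~\cite{ix,daliri}.

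On random data, Laarhoven~\cite{laarhoven} analyzed greedy walks with restarts on threshold graphs, which join all pairs within a given distance. For $d\ll\log n$, Prokhorenkova and Shekhovtsov~\cite{ps} obtained cost about $2^{d/2}$ for greedy search and $(27/16)^{d/2}\approx1.299^d$ for beam search. The closest work is by Lu~\cite{lu}, who lowered the cost to about $e^{0.243d}\approx1.275^d$ with restarts. Lu proved a matching lower bound for adaptive exploration of threshold and $k$NN graphs over a range of degrees. Lu also found the degree that an arbitrary graph needs if greedy search must succeed from every starting node. In those lower bounds, either the graph or the algorithm has a prescribed form, while in ours both vary. On the other hand, Lu counts distinct distance evaluations, whereas we count list entries read, as in~\cite{zz}. Our upper bounds hold for both measures.

Our proofs use several known ideas. Bounding the near pairs covered by one list with an isoperimetric inequality is the method of Panigrahy, Talwar and Wieder~\cite{ptw} and of the list-of-points lower bound of Andoni et al.~\cite{alrw}. In the list-of-points model, the regions defining the lists and the lists read by a query are independent of the data. Neither is true of a graph. Our proof of stability is a sample compression argument in the style of Littlestone and Warmuth~\cite{lw}. Our algorithm uses restarts as in~\cite{laarhoven,lu}, and uses sets of conflicting nodes much like the spherical filters of Becker et al.~\cite{bdgl}. Restarted walks have been combined with filters in lattice algorithms~\cite{slicer}, and angle tests have been used to skip neighbors in graph search~\cite{finger}. Spherical filters themselves reach the base $\sqrt{4/3}\approx1.155$ as $\lambda\to\infty$, so the improvement we claim is over graph-based search.

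\section{Graph Search and Stable Proximity Graphs}\label{sec:stable}

A \emph{construction} is a measurable map from datasets $S$ to directed graphs on $S$. It may depend on $n$, $d$ and a random seed independent of $S$.

\subsection{The cost of a search}

\begin{definition}[Graph search]
The record $R_j(S)$ of node $j$ consists of the indices and positions of $x_j$ and of its out-neighbors. A graph search knows the query, the construction and the seed. It accesses $S$ only by visiting nodes. A visit to node $j$ reveals $R_j(S)$ and costs $1+|N_{out}(x_j)|$. The search finds $x_i$ if $x_i$ appears in the record of a visited node.
\end{definition}

A graph search may be randomized and adaptive, and its computation is free. It may visit any index, whether or not it has seen an edge to that node. Greedy search, best-first search and beam search are special cases, with or without restarts.

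\subsection{Generalizations of MRNG are stable}

The MRNG on $S$ contains the edge $\ora{vw}$ exactly when no out-neighbor of $v$ lies in $lune(v,w)$~\cite{nsg,zz}. It is built by scanning the candidates for $v$ in order of distance. We now allow any order and any test.

\begin{definition}[Scanning construction]
In a scanning construction, node $j$ orders the other nodes $i$ by an arbitrary function of $(j,x_j,i,x_i)$, breaking ties by index. It then accepts or rejects each in turn, by an arbitrary function of $(j,x_j,i,x_i)$ and of the indices and positions of the nodes accepted so far. The accepted nodes are its out-neighbors. Both functions may depend on the seed.
\end{definition}

Examples include MRNG, degree-bounded MRNG, $k$NN graphs, threshold graphs and Yao graphs. The relaxed pruning rule of DiskANN and angle-based pruning are also examples when applied to all candidates. So is every generalized MRNG of~\cite{zz} in which membership in a candidate pool is decided pair by pair, for instance by distance, by insertion order or by random sampling. The lower bound uses just one property of these graphs.

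\begin{definition}[Stability]
The sensitivity of node $j$ is
\[
I_j(S)=\sum_{i=1}^n\mu\{y: R_j(S^{i\to y})\ne R_j(S)\}.
\]
A construction is $A$-stable if, with probability at least $1-n^{-2}$, every node $j$ satisfies $I_j(S)\le A\,(1+|N_{out}(x_j)|)$.
\end{definition}

Resampling a point that appears in a record changes that record, so $I_j(S)\ge 1+|N_{out}(x_j)|$. Stability says that the other points do not contribute much more. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:stable}
Every scanning construction is $(1+4\ln n)$-stable.
\end{lemma}

\section{The Limit of Graph Search}\label{sec:limit}

\subsection{Optimal exponents for exact and approximate search}

A \emph{uniform query} is drawn from $\mu$ independently of $S$. For $c>1$, a \emph{$c$-planted query} is drawn by choosing a uniformly random data point, called the planted point, and then a uniform point of $\Sph$ within distance $\sqrt2/c$ of it. If $d/\log n\to\infty$, then with high probability all other data points are at distance $\sqrt2\pm o(1)$ from the query. An ANN search with any fixed factor below $c$ must then find the planted point.

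\begin{theorem}\label{thm:lower}
Consider any graph search on an $A$-stable construction. Let $T$ be its expected cost on a uniform query.
\begin{enumerate}
\item[(1)] Suppose that $\lambda$ is bounded away from $1$, $\log n=o(d^2)$ and $A=e^{o(d)}$. If the search finds the nearest neighbor of a uniform query with probability $\Omega(1)$, then $T\ge\Lambda^d e^{-o(d)}$.
\item[(2)] Fix $c>1$, and suppose that $d=n^{o(1)}$ and $A=n^{o(1)}$. If the search finds the planted point of a $c$-planted query with probability $\Omega(1)$, then $T\ge n^{1/c^2-o(1)}$.
\end{enumerate}
\end{theorem}

Any bound on the cost that holds for all queries is at least $T$. Part (1) includes the dense regime $\sqrt{\log n}\ll d\ll\log n$, where it gives $T\ge(5/4-o(1))^d$. Both exponents are best possible.

\begin{theorem}\label{thm:tight}
Let $\epsilon>0$. For each of the following tasks, some graph search on some scanning construction succeeds with probability $1-o(1)$ and has the stated expected cost $T$ on a uniform query.
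\begin{enumerate}
\item[(1)] Finding the nearest neighbor of a uniform query, for fixed $\lambda>1$, with $T\le(\Lambda+\epsilon)^d$.
\item[(2)] Finding the planted point of a $c$-planted query, for $\log n\ll d\le n^{o(1)}$, with $T\le n^{1/c^2+\epsilon}$.
\end{enumerate}
\end{theorem}

The search in Theorem~\ref{thm:tight} uses the full freedom of the model, and serves only to show that the lower bounds are sharp.

\subsection{Why $n$ lists are not enough}

Theorem~\ref{thm:lower} rests on two lemmas. The first bounds the measure of near pairs in a product set, and follows from the sharp form of Young's inequality. For $\sigma\in(0,1)$ and $\theta\in(\frac12,1)$, let
\[
\Gamma(\sigma,\theta)=\theta^{-\theta}(2\theta-1)^{\theta-1/2}(1-\sigma)^{1-\theta}.
\]

\begin{lemma}\label{lem:young}
Let $Q,W\subseteq\Sph$ be measurable, and let $q,y$ be independent and uniform on $\Sph$. Then
\[
\Pr[q\in Q,\ y\in W,\ \ip qy\ge\sigma]\le\frac{3\,\Gamma(\sigma,\theta)^d}{\sqrt{1-\sigma}}\,\big(\mu(Q)\mu(W)\big)^\theta .
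\]
\end{lemma}

The second lemma reduces an adaptive search to product sets. It holds for every construction, stable or not.

\begin{lemma}\label{lem:cover}
Run any graph search on a uniform query $q$. Let $T_*$ be the expected sum of $I_j(S)$ over the distinct visited nodes $j$. Let $\Phi(\sigma)$ be the expected number of data points $x$ with $\ip xq\ge\sigma$ that the search finds. Then
\[
\Phi(\sigma)\le\frac{3\,\Gamma(\sigma,\theta)^d}{\sqrt{1-\sigma}}\;n^{2-2\theta}\,T_*^{\theta}.
\]
\end{lemma}

\begin{proof}
Given $S$, the seed and the random choices of the search, define
\[
Q_j=\{q:\text{the search on $(S,q)$ visits $j$}\},\qquad W_{ij}=\{y:R_j(S^{i\to y})\ne R_j(S)\}.
\]
Let $y$ be uniform and independent of everything else. Since $(S^{i\to y},q)$ has the same law as $(S,q)$,
\[
\Phi(\sigma)=\sum_i\Pr\big[\ip qy\ge\sigma\text{ and the search on $(S^{i\to y},q)$ finds $y$}\big].
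\]
Almost surely $y\notin S$. If the search on $(S^{i\to y},q)$ finds $y$, it therefore visits a node whose record differs from its record in $S$. Let $j$ be the first such node. The two searches receive the same answers before this visit, so the search on $(S,q)$ also visits $j$. Hence $q\in Q_j$ and $y\in W_{ij}$.

These sets do not depend on $q$ or $y$. Lemma~\ref{lem:young} gives
\[
\Phi(\sigma)\le\frac{3\,\Gamma(\sigma,\theta)^d}{\sqrt{1-\sigma}}\;\E\sum_{i,j}\big(\mu(Q_j)\mu(W_{ij})\big)^\theta.
\]
The sum has $n^2$ terms, and $\E\sum_{i,j}\mu(Q_j)\mu(W_{ij})=\E\sum_j\mu(Q_j)I_j(S)=T_*$. Jensen's inequality finishes the proof.
\end{proof}

The appendix proves Lemma~\ref{lem:young}, derives Theorem~\ref{thm:lower} by choosing $\sigma$ and $\theta$, and proves Theorem~\ref{thm:tight}. The count $n^2$ above is the number of points times the number of lists. Adding edges lengthens the lists, but their number remains $n$. This suggests attaching lists to the edges as well.

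\section{Conflicting Nodes: Searching Faster Than Every Stable Graph}\label{sec:conflict}

\begin{definition}[\cite{zz}]
For an edge $\ora{vu}$ of the MRNG on $S$, the set of its conflicting nodes is $C(\ora{vu})=\{w\in S:u\in lune(v,w)\}$.
\end{definition}

We store $N_{out}(v)$ and each $C(\ora{vu})$ in increasing order of distance from $v$. The procedure of~\cite{zz} reads every such list that could contain a node closer to $q$ than $v$. We read much less. The conflicting nodes of $\ora{vu}$ lie beyond the bisector of $v$ and $u$, so they tend to be close to $q$ when $\ora{vu}$ points toward $q$. Algorithm~\ref{alg:expand} reads only the lists of such edges, and only a prefix of each.

\subsection{The search algorithm}

For a current node $v$ and a point $x\neq\pm v$ of $\Sph$, let $\hat x$ be the unit vector in the direction of $x-\ip xv v$. This is the direction of $x$ as seen from $v$.

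\begin{algorithm}[ht]
\caption{conflict-expand($v,q$)}\label{alg:expand}
\textbf{Require:} node $v$, query $q$, thresholds $0<r<t<1$ and $\gamma$, budget $M$\\
\textbf{Ensure:} a set $F$ of nodes, each with inner product at least $r$ with $v$
\begin{algorithmic}[1]
\STATE $F:=\emptyset$; leave the loop below as soon as $M$ list entries have been read
\FOR{$u\in N_{out}(v)$ with $\ip uv\ge t$}
\STATE add $u$ to $F$
\IF{$\ip{\hat u}{\hat q}\ge\gamma$}
\STATE add to $F$ every $w\in C(\ora{vu})$ with $\ip wv\ge r$
\ENDIF
\ENDFOR
\STATE \textbf{return} $F$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{conflict-walk($q$)}\label{alg:walk}
\textbf{Require:} query $q$, number of walks $B$, walk length $J$, width $K$\\
\textbf{Ensure:} a candidate for the nearest neighbor of $q$
\begin{algorithmic}[1]
\FOR{$B$ independent repetitions}
\STATE $v:=$ a uniformly random node
\FOR{$j=0,\dots,J$}
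\STATE $F:=$ the $K$ nodes of conflict-expand($v,q$) closest to $q$ (all of them if there are fewer)
\STATE if $F\ne\emptyset$, set $v:=$ a uniformly random node of $F$
\ENDFOR
\ENDFOR
\STATE \textbf{return} the node closest to $q$ among all nodes read
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conflict}
For every fixed $\lambda>1$ there are a constant $\kappa<\Lambda$ and a choice of parameters with the following property. For any query $q\in\Sph$ chosen independently of $S$, Algorithm~\ref{alg:walk} runs in time $O(\kappa^d)$ and returns the exact nearest neighbor of $q$ with probability $1-o(1)$. For all sufficiently large $\lambda$, one can take $\kappa=1.198$, with an index of expected size $O(1.3^d\,n)$.
\end{theorem}

The running time here includes all computation. As $n=\lambda^d$, the gap between Theorem~\ref{thm:conflict} and Theorem~\ref{thm:lower}(1) is a factor $n^{\Omega(1)}$. In particular, conflicting nodes give a polynomial speedup over every graph search on MRNG, on degree-bounded MRNG, and on the threshold and $k$NN graphs of~\cite{laarhoven,ps,lu}.

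\subsection{The cost of the search}

Define $t\in(0,s)$ and $h\in(0,\frac12)$ by
\begin{equation}\label{eq:th}
\frac{2t^2}{1+t}=s^2,\qquad h=\frac t{1+t}.
\end{equation}
The value $t$ is the threshold above which a typical pair has an empty lune, and is therefore an edge of MRNG. For $r\in(0,t)$, put
\begin{equation}\label{eq:par}
\eta=\sqrt{\frac{s^2-r^2}{1-r^2}},\qquad
\beta=r\sqrt{\frac{1-t}{(1+t)(1-r^2)}},\qquad
a=\sqrt{\frac{s^2-r^2}{1-2r+s^2}}.
\end{equation}
Note that $\beta$ increases with $r$ and would equal $h$ at $r=t$. We call $r$ \emph{feasible} if $s^2<r<t$, $h<\eta$ and $h\eta<\beta$. For feasible $r$, let
\[
\gamma=h\cos\Big(\arccos\eta-\arccos\frac\beta h\Big),\qquad
\eta_*=\frac{s-ar}{\sqrt{(1-a^2)(1-r^2)}},
\]
\begin{equation}\label{eq:kappa}
\kappa(r)^2=\frac{\max\{1-\eta^2,\ (1-\beta^2)(1-\gamma^2)\}}{(1-h^2)(1-\eta_*^2)}.
\end{equation}

Informally, among the nodes $w$ with $\ip vw\approx r$, the best have $\ip{\hat w}{\hat q}\approx\eta$. Such a node conflicts with a typical edge $\ora{vu}$ if $\ip{\hat u}{\hat w}>\beta$, and some such edge also has $\ip{\hat u}{\hat q}\approx\gamma$. A walk therefore climbs to inner product about $a$ with $q$. Its last step reaches the nearest neighbor with a probability governed by $\eta_*$.

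Theorem~\ref{thm:conflict} follows at once from the next two lemmas, which are proved in the appendix.

\begin{lemma}\label{lem:walk}
Fix $\lambda>1$, a feasible $r$ and $\epsilon>0$. With suitable parameters, Algorithm~\ref{alg:walk} runs in time $O((\kappa(r)+\epsilon)^d)$ and returns the nearest neighbor of any fixed query with probability $1-o(1)$. The list prefixes that it may read have expected total size
\[
O\Big(n\Big(\frac{1-\beta^2}{(1-h^2)(1-\eta^2)}+\epsilon\Big)^{d/2}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:gap}
For every $\lambda>1$, some feasible $r$ satisfies $\kappa(r)<\Lambda$. For large $\lambda$, the value of $r$ with $\eta^2=3/8$ is feasible. For this value, as $\lambda\to\infty$,
\[
\kappa(r)\to1.1974\ldots\qquad\text{and}\qquad\frac{1-\beta^2}{(1-h^2)(1-\eta^2)}\to\frac{76}{45}<1.3^2.
\]
\end{lemma}

\section{Conclusion}

We determined the best search exponent that any stable proximity graph can achieve on uniform spherical data, for exact and for approximate search. We also showed that MRNG with conflicting nodes has a strictly smaller exponent for exact search at every fixed density.

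Three questions remain. First, the implementations of HNSW, NSG and DiskANN choose candidate pools by searching and add reverse edges. Lemma~\ref{lem:cover} applies to the resulting graphs, but we have not proved that they are stable. Second, we do not know the best exponent for an index with one list per MRNG edge. Third, our results are asymptotic and concern uniform data, so the value of Algorithm~\ref{alg:expand} on real datasets has to be settled by experiment.

{\small
\begin{thebibliography}{99}
\bibitem{alrw} A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. \emph{SODA}, 2017.
\bibitem{am} S. Arya and D. M. Mount. Approximate nearest neighbor queries in fixed dimensions. \emph{SODA}, 1993.
\bibitem{bdgl} A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. \emph{SODA}, 2016.
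\bibitem{beckner} W. Beckner. Inequalities in Fourier analysis. \emph{Annals of Mathematics}, 102:159--182, 1975.
\bibitem{bl} H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Advances in Mathematics}, 20:151--173, 1976.
\bibitem{finger} P. Chen, W.-C. Chang, J.-Y. Jiang, H.-F. Yu, I. Dhillon and C.-J. Hsieh. FINGER: Fast inference for graph-based approximate nearest neighbor search. \emph{WWW}, 2023.
\bibitem{daliri} M. Daliri, M. Daneshvaramoli, P. Dutta, E. Liberty, C. Musco, C. Musco and T. Suel. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133, 2026.
\bibitem{slicer} L. Ducas, T. Laarhoven and W. van Woerden. The randomized slicer for CVPP: sharper, faster, smaller, batchier. \emph{PKC}, 2020.
\bibitem{nsg} C. Fu, C. Xiang, C. Wang and D. Cai. Fast approximate nearest neighbor search with the navigating spreading-out graph. \emph{PVLDB}, 12(5), 2019.
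\bibitem{ix} P. Indyk and H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. \emph{NeurIPS}, 2023.
\bibitem{laarhoven} T. Laarhoven. Graph-based time-space trade-offs for approximate near neighbors. \emph{SoCG}, 2018.
\bibitem{lw} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{lu} K. Lu. Sharp limits of graph-based nearest neighbor search on the sphere. arXiv:2611.07603, 2026.
\bibitem{hnsw} Y. Malkov and D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. \emph{IEEE TPAMI}, 42(4), 2020.
\bibitem{navarro} G. Navarro. Searching in metric spaces by spatial approximation. \emph{The VLDB Journal}, 11(1), 2002.
\bibitem{ptw} R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
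\bibitem{ps} L. Prokhorenkova and A. Shekhovtsov. Graph-based nearest neighbor search: from practice to theory. \emph{ICML}, 2020.
\bibitem{diskann} S. J. Subramanya, Devvrit, R. Kadekodi, R. Krishnaswamy and H. V. Simhadri. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. \emph{NeurIPS}, 2019.
\bibitem{zz} D. Zhu and M. Zhang. Understanding and generalizing monotonic proximity graphs for approximate nearest neighbor search. arXiv:2107.13052, 2021.
\end{thebibliography}
}

\newpage
\appendix
\section{Appendix}

We use three standard facts about a uniform point $x\in\Sph$. We also apply them to spheres of one or two dimensions fewer.
\begin{enumerate}
\item[(V1)] For $0\le\sigma<1$, we have $\frac1{2d}(1-\sigma^2)^{(d-1)/2}\le\capm(\sigma)\le(1-\sigma^2)^{(d-1)/2}$.
\item[(V2)] The projection $p$ of $x$ on a fixed line has density $\Theta(\sqrt d)(1-|p|^2)^{(d-3)/2}$. The projection on a fixed plane has density $\frac{d-2}{2\pi}(1-|p|^2)^{(d-4)/2}$.
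\item[(V3)] For fixed $v$, the direction $\hat x$ is uniform on the unit sphere of $v^\perp$ and independent of $\ip xv$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Fix the seed, a node $j$, and a set $P$ of $k$ other indices. For $i\notin P\cup\{j\}$, let $V_i$ be the set of positions $y$ such that node $j$ would accept the candidate $(i,y)$ if the nodes accepted so far were the members of $P$ that precede $(i,y)$ in the order. The set $V_i$ is determined by $x_j$ and $(x_l)_{l\in P}$.

Suppose that $P$ is the set of out-neighbors of $j$. Then $x_i\notin V_i$ for every $i\notin P\cup\{j\}$. A rejected candidate has no effect on the scan, so replacing such an $x_i$ by any $y\notin V_i$ leaves $R_j$ unchanged. Hence
\[
I_j(S)\le1+k+\sum_i\mu(V_i).
\]

Given $x_j$ and $(x_l)_{l\in P}$, the probability that $x_i\notin V_i$ for all remaining $i$ is at most $\exp(-\sum_i\mu(V_i))$. So the probability that $P$ is the set of out-neighbors and $\sum_i\mu(V_i)>(k+4)\ln n$ is at most $n^{-k-4}$. There are $n$ choices of $j$, $n$ choices of $k$, and at most $n^k$ choices of $P$. With probability at least $1-n^{-2}$, every node $j$, with its degree $k$, therefore satisfies
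\[
I_j(S)\le1+k+(k+4)\ln n\le(1+4\ln n)(1+k).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:young}}

The sharp Young inequality~\cite{beckner,bl} states the following. If $p_1,p_2,p_3>1$ satisfy $\sum_i1/p_i=2$, and $f_1,f_2,f_3$ are nonnegative measurable functions on $\mathbb{R}^d$, then
\[
\iint f_1(x)f_2(y)f_3(x-y)\,dx\,dy\le\prod_{i=1}^3Y_{p_i}^d\|f_i\|_{p_i},
\qquad Y_p^2=\frac{p^{1/p}}{(p')^{1/p'}},\quad \frac1p+\frac1{p'}=1.
\]

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Let $\omega$ be the volume of the unit ball, and let $\xi=\sqrt{1-\sigma}/d$. Thicken $Q$ to $\tilde Q=\{bx:x\in Q,\ 1-\xi\le b\le1\}$, and define $\tilde W$ in the same way. Their volumes are $\nu\omega\mu(Q)$ and $\nu\omega\mu(W)$, where $\nu=1-(1-\xi)^d\ge\frac12\sqrt{1-\sigma}$.

If $x,y\in\Sph$ satisfy $\ip xy\ge\sigma$, and $b,b'\in[1-\xi,1]$, then
\[
|bx-b'y|^2=(b-b')^2+bb'|x-y|^2\le\ell^2,\qquad\text{where }\ell^2=(1-\sigma)(2+d^{-2}).
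\]
Apply Young's inequality to the indicators of $\tilde Q$, of $\tilde W$ and of the ball of radius $\ell$, with $1/p_1=1/p_2=\theta$ and $1/p_3=2-2\theta$. The product of the three constants is
\[
Y=\theta^{-\theta}\,2^{\theta-1}\,(2\theta-1)^{\theta-1/2}.
\]
If $P$ denotes the probability in the lemma, we obtain
\[
\nu^2\omega^2P\le Y^d\big(\nu^2\omega^2\mu(Q)\mu(W)\big)^\theta(\omega\ell^d)^{2-2\theta}.
\]
The powers of $\omega$ cancel. Moreover, $\nu^{2\theta-2}\le1/\nu\le2/\sqrt{1-\sigma}$, and
\[
(Y\ell^{2-2\theta})^d=\Gamma(\sigma,\theta)^d\Big(1+\frac1{2d^2}\Big)^{d(1-\theta)}\le\frac32\,\Gamma(\sigma,\theta)^d.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We always have $\sum_jI_j(S)\le n^2$, so $A$-stability gives $T_*\le AT+1$. It suffices to prove both bounds for $T_*$.

(1) Define $\sigma$ by $1-\sigma=(1+d^{-1/2})(1-s)$. Since $s$ is bounded away from $0$, we have $1-\sigma^2\ge(1+\Omega(d^{-1/2}))\rho$. By (V1), $n\capm(\sigma)\to\infty$. So the nearest neighbor has inner product at least $\sigma$ with $q$ with probability $1-o(1)$, and the hypothesis gives $\Phi(\sigma)=\Omega(1)$.

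Let $z=1+s$ and $\theta=(1+z^{-2})/2$. Then $2\theta-1=z^{-2}$ and $z\theta=(z+z^{-1})/2=\Lambda$. As $n^2=((1-s)z)^{-d}$,
\[
n^{2-2\theta}\,\Gamma(\sigma,\theta)^d\le e^{\sqrt d}\Big(z^{\theta-1}\,\theta^{-\theta}\,z^{1-2\theta}\Big)^d=e^{\sqrt d}\Lambda^{-\theta d}.
\]
Also $(1-\sigma)^{-1/2}\le\sqrt2\,\lambda=e^{o(d)}$, because $\log n=o(d^2)$. Lemma~\ref{lem:cover} now gives $\Omega(1)\le e^{o(d)}(T_*/\Lambda^d)^\theta$, which proves (1).

(2) Let $\sigma=1-1/c^2$. A planted query and its planted point are distributed as an independent uniform pair conditioned on having inner product at least $\sigma$. The success probability is therefore $\Phi(\sigma)/(n\capm(\sigma))$. Take $\theta=1/(1+\sigma)$, for which $\Gamma(\sigma,\theta)=\sqrt{1-\sigma^2}$. By Lemma~\ref{lem:cover} and (V1), the success probability is at most
\[
O(d)\,n^{1-2\theta}\,T_*^\theta=O(d)\,\big(T_*/n^{1-\sigma}\big)^\theta.
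\]
Since $d=n^{o(1)}$, this proves (2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
We store one spherical filter~\cite{bdgl} at each node. Fix a small $\delta>0$. Let $\sigma=s-\delta$ in case (1) and $\sigma=1-1/c^2$ in case (2). With probability $1-o(1)$, the point $w$ to be found satisfies $\ip qw\ge\sigma$. Define $m>0$ by $(1-m^2)^{d/2}=n^{\delta-1}$, and let $b=m\sqrt{(1+\sigma)/2}-1/d$.

The seed consists of independent uniform points $y_1,\dots,y_n\in\Sph$. Node $j$ accepts $x_i$ if $\ip{x_i}{y_j}\ge b$, which defines a scanning construction. The search visits every $j$ with $\ip q{y_j}\ge b$. Thus $T\le n\capm(b)\,(1+n\capm(b))$.

The search finds $w$ if the projection of some $y_j$ on the plane of $q$ and $w$ is within $1/d$ of $m(q+w)/|q+w|$. By (V2), each $y_j$ has this property independently with probability at least $d^{-O(1)}n^{\delta-1}$. So the search succeeds with probability $1-o(1)$.

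In case (1), $(n\capm(b))^{2/d}$ tends to $(1-s^2(1+s)/2)/(1-s^2)=\Lambda$ as $d\to\infty$ and then $\delta\to0$. In case (2), $m^2=(2+o(1))(1-\delta)(\ln n)/d$, so $(n\capm(b))^2=n^{2-(1-\delta)(1+\sigma)+o(1)}$. This exponent tends to $1/c^2$ as $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}

The proof has three steps. We first fix the parameters. We then count certain sequences of data points, called routes, that end at the nearest neighbor. Finally, we show that the algorithm can follow almost every route.

\medskip\noindent\textbf{Step 1: parameters.}
Let
\[
\varphi(b)=rb+\eta\sqrt{(1-r^2)(1-b^2)}.
\]
Its unique fixed point in $(0,1)$ is given by $b^2/(1-b^2)=\eta^2(1+r)/(1-r)$, and equals $a$. Since $\eta>h>r/(1+r)$, we have $a>r$. A direct calculation gives
\begin{equation}\label{eq:f}
\frac{\rho}{1-a^2}=1-f^2,\qquad\text{where } f=\frac{r-s^2}{1-r}=r(1-\eta^2)-\eta^2>0,
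\end{equation}
so $a<s$.

By the definitions, each of the following four relations holds with equality in place of $>$:
\begin{equation}\label{eq:strict}
\begin{gathered}
\frac{2t^2}{1+t}>s^2,\qquad(1-t^2)(1-h^2)>\rho,\qquad(1-r^2)(1-\eta^2)>\rho,\\
\arccos\frac\beta h+\arccos\frac\gamma h>\arccos\eta .
\end{gathered}
\end{equation}
We make them strict by a perturbation. First decrease $\gamma$ slightly. Then decrease $h$ and $\eta$ by much less. Finally increase $t$ by less still, and recompute $\beta$ from~\eqref{eq:par}. We keep the same names for the perturbed values, and define $\varphi$ with the new $\eta$. Now~\eqref{eq:strict} holds, we still have $0<\beta,\gamma<h$, and the fixed point of $\varphi$ is as close to $a$ as we wish.

Let $s_0^2=r^2+\eta^2(1-r^2)$, so that $s_0<s$. The function $\varphi$ increases up to its maximum $s_0$, attained at $r/s_0>s$. Hence the sequence $b_0=0$, $b_{j+1}=\varphi(b_j)$ increases strictly to the fixed point. Stop it at a constant index $J$ so large that $b_J>r$ and $b_J$ is as close to $a$ as we wish. Then set $b_{J+1}=s$.

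The Gram determinant of three unit vectors with pairwise inner products $b,b',r$ is
\[
G(b,b')=(1-b^2)(1-r^2)-(b'-rb)^2=(1-b^2)(1-b'^2)-(r-bb')^2.
\]
In particular, $G(b,\varphi(b))=(1-b^2)(1-s_0^2)$. For $r<b<s$, the function $b'\mapsto(r-bb')/\sqrt{1-b'^2}$ is positive on $[0,s]$, since $r>s^2$. It is decreasing there, since its derivative has the sign of $rb'-b$. So $G(b,b')/(1-b'^2)$ increases with $b'$ on $[0,s]$, and
\begin{equation}\label{eq:last}
\frac{G(b,s)}{\rho}\ge\frac{G(b,\varphi(b))}{1-\varphi(b)^2}\ge1-s_0^2\qquad\text{whenever } r<b\le\varphi(b)<s.
\end{equation}
This inequality also holds for the unperturbed parameters, for which $s_0=s$.

Define
\begin{gather*}
K_0=n(1-s_0^2)^{d/2},\qquad B_0=\Big(\frac{\rho\,(1-b_J^2)}{G(b_J,s)}\Big)^{d/2},\\
M_0=\max\Big\{n(1-t^2)^{d/2},\ n^2\big((1-t^2)(1-\gamma^2)(1-r^2)(1-\beta^2)\big)^{d/2}\Big\}.
\end{gather*}
Note that $K_0=e^{\Omega(d)}$. For a small constant $\delta>0$, chosen after $J$, run the algorithm with
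\[
K=\lceil K_0e^{\delta d}\rceil,\qquad M=\lceil M_0e^{\delta d}\rceil,\qquad B=\lceil B_0e^{(J+1)\delta d}\rceil .
\]
We have $B_0,M_0\ge1$, so the running time is at most $B_0M_0\,e^{(J+2)\delta d}\,d^{O(1)}$.

For the unperturbed parameters, $G(a,s)=(1-a^2)(1-r^2)(1-\eta_*^2)$. Hence, as the perturbation tends to $0$ and $J\to\infty$,
\[
B_0^{2/d}\to\frac{1-\eta^2}{1-\eta_*^2},\qquad
M_0^{2/d}\to\frac1{1-h^2}\max\Big\{1,\frac{(1-\beta^2)(1-\gamma^2)}{1-\eta^2}\Big\}.
\]
The product of these limits is $\kappa(r)^2$. This proves the time bound.

\medskip\noindent\textbf{Step 2: counting routes.}
Fix $q$. Define $\sigma_-$ and $\sigma_+$ by $n\capm(\sigma_-)=d$ and $n\capm(\sigma_+)=1/d$. Both tend to $s$ by (V1). Consider the bands
\[
Z_j=\{x:b_j\le\ip xq\le b_j+1/d\}\quad(0\le j\le J),\qquad Z_{J+1}=\{x:\sigma_-\le\ip xq\le\sigma_+\}.
\]
They are disjoint for large $d$. The nearest neighbor of $q$ lies in $Z_{J+1}$ with probability at least $1-1/d-e^{-d}$.

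A \emph{route} is a sequence of data points $z_0,\dots,z_{J+1}$ with $z_j\in Z_j$ for all $j$, and with $r\le\ip{z_j}{z_{j+1}}\le r+1/d$ for $j\le J$. Given $z_{j+1}\in Z_{j+1}$, fact (V2) shows that the allowed positions of $z_j$ have measure $e^{\pm o(d)}D_j/n$, uniformly in $z_{j+1}$, where
\[
D_j=n\Big(\frac{G(b_j,b_{j+1})}{1-b_{j+1}^2}\Big)^{d/2}.
\]
For $j<J$ we have $D_j=K_0\big((1-b_j^2)/(1-b_{j+1}^2)\big)^{d/2}\ge K_0$. Also $D_J\ge K_0$ by~\eqref{eq:last}. The product telescopes:
\[
D:=\prod_{j=0}^JD_j=\frac{nK_0^J}{B_0}.
\]

Each $D_j$ is exponentially large. By a Chernoff bound and a union bound, with probability $1-o(1)$, for every $j\le J$, every data point in $Z_{j+1}$ has at least $D_je^{-o(d)}$ allowed predecessors in $S$. Therefore, with probability $1-o(1)$,
\begin{equation}\label{eq:many}
\text{at least $De^{-o(d)}$ routes end at the nearest neighbor of $q$.}
\end{equation}
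Since $n\mu(Z_{J+1})\le d$, the expected total number of routes is at most $De^{o(d)}$.

\medskip\noindent\textbf{Step 3: following routes.}
Call a route \emph{good} if the following hold for every $j\le J$.
\begin{enumerate}
\item[(i)] When run without a budget, conflict-expand($z_j,q$) returns a set containing $z_{j+1}$.
\item[(ii)] That run reads fewer than $M$ entries.
\item[(iii)] If $j<J$, at most $K$ data points $x$ satisfy both $\ip x{z_j}\ge r$ and $\ip xq\ge b_{j+1}$.
\end{enumerate}

\begin{claim}\label{claim:good}
Fix $J+2$ distinct indices, and condition on the corresponding points forming a route. Then this route is good with probability $1-e^{-\Omega(d)}$.
\end{claim}

\begin{proof}
The projection of $z_{j+1}$ on the plane of $q$ and $z_j$ is $\alpha q+\alpha'z_j$, where
\begin{equation}\label{eq:coef}
\alpha=\frac{b_{j+1}-rb_j}{1-b_j^2}+o(1),\qquad\alpha'=\frac{r-b_jb_{j+1}}{1-b_j^2}+o(1).
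\end{equation}
Both limits are positive, the second because $r>s^2$. For $i<j$ we have $\ip{z_i}q\le\ip{z_j}q$, and so
\[
\ip{z_i}{\alpha q+\alpha'z_j}\le\alpha\ip{z_j}q+\alpha'=\ip{z_j}{z_{j+1}}\le r+1/d.
\]
The law of the route is unchanged if an orthogonal map fixing $q$ and $z_j$ is applied to $z_0,\dots,z_{j-1}$. By (V1), the components of $z_i$ and $z_{j+1}$ orthogonal to $q$ and $z_j$ therefore have inner product at most $(t-r)/2$ with probability $1-e^{-\Omega(d)}$. Hence, with probability $1-e^{-\Omega(d)}$,
\begin{equation}\label{eq:sep}
\text{any two points of the route have inner product less than $t$.}
\end{equation}
Fix positions of the route that satisfy~\eqref{eq:sep}. The other data points, which we call \emph{free}, are independent and uniform. Fix $j\le J$, write $v=z_j$ and $w=z_{j+1}$, and take directions at $v$. Since $J$ is constant, it suffices to treat this one step.

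\emph{Condition (i).} As $b_{j+1}\ge\varphi(b_j)$, we have $\ip{\hat w}{\hat q}\ge\eta-o(1)$. By the last inequality of~\eqref{eq:strict}, some unit vector $p$ on the arc from $\hat w$ to $\hat q$ satisfies
\[
h\ip p{\hat w}\ge\beta+\Omega(1),\qquad h\ip p{\hat q}\ge\gamma+\Omega(1).
\]
Let $U$ be the set of $u\in\Sph$ such that $t\le\ip uv\le t+1/d$ and the projection of $\hat u$ on the plane of $\hat w$ and $\hat q$ is within $1/d$ of $hp$. By (V2), (V3) and~\eqref{eq:strict},
\[
n\mu(U)\ge e^{-o(d)}\,n\big((1-t^2)(1-h^2)\big)^{d/2}=e^{\Omega(d)}.
\]
So $U$ contains a free point with probability $1-e^{-\Omega(d)}$. Let $u$ be the one of least index, and condition on its index and position. The other free points remain independent, each with density at most $1/(1-\mu(U))\le2$ with respect to $\mu$.

Let $\tau=\ip uv\ge t$. A point $x\in\Sph\cap lune(v,u)$ has $\ip xv>\tau$ and $\ip xu>\tau$. By~\eqref{eq:sep}, it is not a point of the route. It lies in the cap around $(u+v)/|u+v|$ with threshold $\sqrt{2\tau^2/(1+\tau)}$. By (V1) and~\eqref{eq:strict}, the expected number of free points in the lune is at most
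\[
2n\Big(1-\frac{2t^2}{1+t}\Big)^{(d-1)/2}=e^{-\Omega(d)}.
\]
With probability $1-e^{-\Omega(d)}$ the lune is thus empty, and then $\ora{vu}$ is an edge of MRNG.

This edge passes the tests $\ip uv\ge t$ and $\ip{\hat u}{\hat q}\ge\gamma$. Since $\beta\sqrt{(1-t^2)(1-r^2)}=r(1-t)$,
\[
\ip uw=tr+\sqrt{(1-t^2)(1-r^2)}\,\ip{\hat u}{\hat w}+o(1)\ge r+\Omega(1)>\ip vw .
\]
We also have $\ip uv>\ip vw$. So $u\in lune(v,w)$, that is, $w\in C(\ora{vu})$. As $\ip vw\ge r$, the run returns $w$.

\emph{Condition (ii).} By~\eqref{eq:sep}, all neighbors $u$ with $\ip uv\ge t$ are free. Their expected number is at most $n\capm(t)\le e^{o(d)}M_0$. For each of them, the route points and the end of the prefix account for $O(1)$ reads.

Every other read from a list $C(\ora{vu})$ corresponds to a pair $(u,x)$ of free points with $\tau=\ip uv\ge t$, $\ip{\hat u}{\hat q}\ge\gamma$ and $\ip xu>\ip xv\ge r$. Given $u$, the point $x$ lies in a cap with threshold $\sqrt{2r^2/(1+\tau)}$. By (V1)--(V3), the expected number of these pairs is at most
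\begin{equation}\label{eq:pairs}
e^{o(d)}\,n^2\,(1-\gamma^2)^{d/2}\max_{t\le\tau\le1}\Big((1-\tau^2)\Big(1-\frac{2r^2}{1+\tau}\Big)\Big)^{(d-3)/2}.
\end{equation}
The expression being raised to the power $(d-3)/2$ is $(1-\tau)(1+\tau-2r^2)$, which decreases for $\tau>r^2$. At $\tau=t$ it equals $(1-t^2)(1-r^2)(1-\beta^2)$. So the expected number of reads is at most $e^{o(d)}M_0$. By Markov's inequality, (ii) fails with probability at most $e^{-\delta d+o(d)}$.

\emph{Condition (iii).} Let $j<J$, and let $y$ be the vector in the plane of $q$ and $v$ with $\ip yv=r$ and $\ip yq=b_{j+1}$. Then $|y|=s_0+o(1)$. As in~\eqref{eq:coef}, $y$ is a positive combination of $q$ and $v$. Every point $x$ counted in (iii) therefore has $\ip xy\ge|y|^2$. By (V1), the expected number of such points is at most $J+2+n\capm(|y|)\le e^{o(d)}K_0$. Markov's inequality applies again.
\end{proof}

\begin{proof}[Completion of the proof of Lemma~\ref{lem:walk}]
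By Step 2 and Claim~\ref{claim:good}, the expected number of routes that are not good is at most $De^{-\Omega(d)}$. Combining Markov's inequality with~\eqref{eq:many}, we find that with probability $1-o(1)$, at least $De^{-o(d)}$ good routes end at the nearest neighbor. Fix such a dataset.

On a good route, for every $j<J$, the point $z_{j+1}$ is among the $K$ nodes closest to $q$ in conflict-expand($z_j,q$). One walk therefore expands $z_0,\dots,z_J$ in this order with probability at least $1/(nK^J)$, and in that case it reads $z_{J+1}$. These events are disjoint for different routes with the same endpoint. So one walk reads the nearest neighbor with probability at least
\[
\frac{De^{-o(d)}}{nK^J}\ge\frac{e^{-J\delta d-o(d)}}{B_0}.
\]
The $B$ walks are independent given $S$, so all of them fail with probability $o(1)$.

Finally, the expected number of stored conflicting nodes per node is bounded by~\eqref{eq:pairs} without the factor $(1-\gamma^2)^{d/2}$. The expected number of stored neighbors per node is at most $n\capm(t)$. As the perturbation tends to $0$, the $(2/d)$-th powers of these bounds tend to $(1-\beta^2)/((1-h^2)(1-\eta^2))$ and $1/(1-h^2)$. The first is larger because $\beta<\eta$. This proves the size bound.
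\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
All parameters in this proof are unperturbed. From~\eqref{eq:th} and~\eqref{eq:par},
\begin{equation}\label{eq:inh}
0<h<\frac12,\qquad s^2=\frac{2h^2}{1-h},\qquad r^2=\frac{s^2-\eta^2}{1-\eta^2},\qquad\beta^2=\frac{1-h}{1+h}\,(s^2-\eta^2).
\end{equation}
For feasible $r$, inequality~\eqref{eq:last} at $b=a$ gives $G(a,s)\ge\rho^2$. Together with~\eqref{eq:f}, this gives $1-\eta_*^2\ge(1-f^2)(1-\eta^2)$. Hence
\begin{equation}\label{eq:kinv}
\kappa(r)^{-2}\ge(1-f^2)\min\Big\{1-h^2,\ \frac{(1-h^2)(1-\eta^2)}{(1-\beta^2)(1-\gamma^2)}\Big\}.
\end{equation}

\medskip\noindent\textbf{Choice of $r$.}
We choose $r$ so that $\beta=\gamma$. The function
\[
\psi(k)=(1-h)k^2+\tfrac12(1+h)(1+kh)-2
\]
increases for $k\ge0$. We have
\[
\psi(\sqrt{1.5})=h\big(\tfrac12\sqrt{1.5}\,(1+h)-1\big)<0,\qquad\psi(1.3)=0.19-0.54h+0.65h^2>0,
\]
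where the last quadratic has negative discriminant. Let $\eta=kh$ for the positive root $k$ of $\psi$, and put $g=h^2(1+\eta)/2$. Then
\begin{equation}\label{eq:eta}
\sqrt{1.5}\,h<\eta<1.3h,\qquad(1-h)\eta^2=2h^2-(1+h)g.
\end{equation}
In particular $\eta<s$. Define $r$ by~\eqref{eq:inh}, which then gives $\beta^2=g$. So $\arccos(\beta/h)=\frac12\arccos\eta$, and $\gamma=\beta$.

We check feasibility. The inequalities $h<\eta$ and $h\eta<\beta<h$ are immediate, and $\beta<h$ gives $r<t$. The condition $r>s^2$ means $f>0$. It is equivalent to $(s^2-\eta^2)(1-\eta^2)>\eta^4$, and hence to
\[
\eta^2<\frac{s^2}{1+s^2}=\frac{2h^2}{1-h+2h^2}.
\]
This holds because $\eta^2<2h^2$ and $1-h+2h^2<1$.

\medskip
Put $m=1-0.4h$. We now bound the two factors in~\eqref{eq:kinv}.

\medskip\noindent\textbf{The first factor.}
By~\eqref{eq:inh} and~\eqref{eq:eta},
\[
r^2(1-\eta^2)^2=\frac{h^2(1+h)(1+\eta)(1-\eta^2)}{2(1-h)}
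\le\frac{h^2(1+h)(1+1.3h)(1-1.5h^2)}{2(1-h)}\le\frac{h^2(1+1.7h)^2}2.
\]
The last step uses the identity
\[
(1-h)(1+1.7h)^2-(1+h)(1+1.3h)(1-1.5h^2)=h(0.1-0.31h+0.56h^2)+1.95h^4,
\]
in which the quadratic has negative discriminant. Therefore $0<f\le h(1+1.7h)/\sqrt2-1.5h^2\le hm/\sqrt2$, and
\begin{equation}\label{eq:first}
1-f^2\ge1-\tfrac12h^2m^2.
\end{equation}

\medskip\noindent\textbf{The second factor.}
By~\eqref{eq:eta}, $(1-h)(1-\eta^2)=(1+h)(1-2h+g)$. So
\[
\frac{(1-h^2)(1-\eta^2)}{(1-g)^2}=\frac{(1+h)^2(1-2h+g)}{(1-g)^2}=1-\frac{(h^2-g)(3+2h-g)}{(1-g)^2}.
\]
The middle expression increases with $g$, and the second equality is an identity in $g$. We may therefore replace $g$ by its lower bound $g_0=h^2(1+1.2h)/2$. Expanding gives
\begin{multline*}
(3-1.2h)(1-g_0)^2-(1-1.2h)(3+2h-g_0)\\
=h\,(0.4-0.1h-2.4h^2+1.47h^3+1.5h^4)+h^6(0.36-0.432h).
\end{multline*}
The quartic in parentheses has derivative $-0.1-h(4.8-4.41h-6h^2)<0$ on $[0,\frac12]$, and its value at $\frac12$ is $0.0275$. So the right-hand side is positive. Since $h^2-g_0=h^2(1-1.2h)/2$ and $3-1.2h=3m$, we conclude that
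\begin{equation}\label{eq:second}
\frac{(1-h^2)(1-\eta^2)}{(1-g)^2}\ge1-\tfrac32h^2m.
\end{equation}
The same lower bound holds for $1-h^2$, because $m\ge0.8$.

\medskip\noindent\textbf{Comparison with $\Lambda$.}
By~\eqref{eq:kinv}, \eqref{eq:first} and~\eqref{eq:second},
\[
\kappa(r)^{-2}\ge\big(1-\tfrac12h^2m^2\big)\big(1-\tfrac32h^2m\big)=1-h^2(2-h)+h^4(0.75m^3-0.08).
\]
On the other hand, $\Lambda=1+h^2/((1-h)(1+s))$, and $(1-h)s=h\sqrt{2(1-h)}\le h(3-2h)/2$. This gives $\Lambda^{-1}\le1-2h^2/(2+h)$, and hence
\[
\Lambda^{-2}\le1-h^2(2-h)+h^4\,\frac{2-h}{(2+h)^2}\le1-h^2(2-h)+h^4\,\frac{1-h}2 .
\]
The function $0.75m^3-0.08-(1-h)/2$ has derivative $0.5-0.9m^2<0$ on $[0,\frac12]$, and its value at $\frac12$ is $0.054$. It is therefore positive, and $\kappa(r)<\Lambda$.

\medskip\noindent\textbf{Large $\lambda$.}
Now choose $r$ by $\eta^2=3/8$, and let $\lambda\to\infty$. Then $\rho\to0$ and $h\to\frac12$. By~\eqref{eq:inh} and~\eqref{eq:f}, $\beta^2\to\frac5{24}$ and $f\to\frac14$. So for large $\lambda$ we have $f>0$, $h<\eta$ and $h\eta<\beta<h$, which makes $r$ feasible. Moreover,
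\[
\gamma=\beta\eta+\sqrt{(h^2-\beta^2)(1-\eta^2)}\ \to\ \frac{\sqrt5}8\Big(1+\frac1{\sqrt3}\Big).
\]
We have $1-s\sim\frac12\rho$, $1-r\sim\frac45\rho$ and $1-a\sim\frac8{15}\rho$. So $s-ar\sim\frac56\rho$ and $\eta_*^2\to\frac{625}{1536}$. Substituting in~\eqref{eq:kappa},
\[
\kappa(r)^2\to\frac{\frac{19}{24}\Big(1-\frac5{64}\big(1+\frac1{\sqrt3}\big)^2\Big)}{\frac34\cdot\frac{911}{1536}}=1.4337\ldots=(1.1974\ldots)^2.
\]
Finally, $(1-\beta^2)/((1-h^2)(1-\eta^2))\to\frac{19}{24}\big/\big(\frac34\cdot\frac58\big)=\frac{76}{45}$.
\end{proof}

\end{document}
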